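\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Nonparametric active learning of policies\\ in discounted Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulator of a Markov decision process lets the learner choose the states at which it
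collects data. In this paper, we determine what this freedom is worth when the state space is
$[0,1]^d$, the optimal action-value function is $\alpha$-H\"older, and the states whose two best
actions differ by at most $t$ have volume $O(\tau+t^\beta)$. For a fixed discount factor and
$\beta\le1$, finding a uniformly $\varepsilon$-optimal policy takes
$(\tau+\varepsilon^\beta)\varepsilon^{-2-d/\alpha}$ simulator calls, times a logarithm that we
also identify. A learner that fixes its queries in advance needs $\varepsilon^{-2-d/\alpha}$
calls, whatever $\tau$ and $\beta$ are. Our algorithm refines a partition only where the optimal
action is in doubt, and crosses the rest of the space by simulation. When $\tau>0$, or when there
is no margin condition, we also obtain the optimal power of the horizon $H$: it is
$H^{3+d/\alpha}$ for estimating action values and $H^{5+2d/\alpha}$ for finding a stationary
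policy. When $\tau=0$, our upper and lower bounds differ by a factor $H^\beta$, up to logarithms.
\end{abstract}

\section{Introduction}

In many control problems, such as stabilizing a mechanical system or managing a stock, the state
is a vector of real numbers, only a few actions are available, and the dynamics can be simulated
but not written down. Simulation is then the main expense. A \emph{passive} learner fixes
beforehand the states and actions that it will simulate, for instance on a regular grid. An
\emph{active} learner chooses each query after seeing the previous answers.

The usual way to obtain a good policy is to estimate the optimal action-value function $Q^*$
everywhere. If $Q^*$ is $\alpha$-H\"older in dimension $d$, accuracy $\varepsilon$ costs about
$\varepsilon^{-2-d/\alpha}$ calls, as in nonparametric regression. However, a policy carries less
information than $Q^*$, since it is determined by the surfaces along which the best action
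changes. In classification, an active learner improves the rate by concentrating its queries near
such surfaces \citep{minsker2012,locatelli2017}. \citet{dimitrakakis2008} studied adaptive
sampling for one step of policy improvement, under a H\"older condition and a margin condition.
To our knowledge, the sample complexity of the whole problem, that of finding a near-optimal
policy under such conditions, has remained open.

The obstacle is that action values are not observed. To compare two actions at an ambiguous
state, the learner needs the optimal values of the states that follow. These states may lie
anywhere, including in regions that it has stopped sampling. Discretization errors also add up
along trajectories. Finally, the policies met during learning need not have smooth values or a
margin, even when the optimal policy has both.

In this paper, we show that the full gain of active classification is nevertheless available in
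a discounted Markov decision process (MDP), under assumptions on $Q^*$ alone, and that no larger
gain is possible. For example, if $Q^*$ is Lipschitz and the margin exponent is $\beta=1$, the
cost falls from $\varepsilon^{-(d+2)}$ to $\varepsilon^{-(d+1)}$, up to a logarithm.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:contrib} lists our results.
Section~\ref{sec:algo} gives the setting, the algorithm and the formal statements.
Section~\ref{sec:conclusion} describes what remains open. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Related works}
\label{sec:related}

\textbf{Learning with a simulator.}
Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. With $S$ states and $K$ actions,
estimating $Q^*$ takes $SKH^3\varepsilon^{-2}$ calls up to logarithms \citep{azar2013}.
\citet{zurek2026} settle the tabular problem up to absolute constants for queries fixed in
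advance. For Lipschitz models with continuous states, \citet{shah2018} proved a lower bound of
order $\varepsilon^{-(d+2)}$ for estimating $Q^*$, and \citet{zhao2023} attained this exponent
under regularity conditions on the transitions. \citet{tsitsiklis1996} showed that value
iteration on aggregated states multiplies the aggregation error by $H$ in the values and by $H^2$
in the policy. Their examples concern that particular method. Our lower bound shows that, over
H\"older classes, every algorithm pays for these factors.

\textbf{Action gaps and adaptive sampling.}
Margin conditions on the action gap were used by \citet{farahmand2011} and \citet{hu2021}, and
for continuous actions by \citet{wang2026}, to show that a greedy policy can converge faster than
the estimate of $Q^*$ that defines it. We use the margin to decide where to sample.
\citet{dimitrakakis2008} stop sampling a point of a fixed grid once its best action against the
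current policy is known, and \citet{rachelson2010} use Lipschitz continuity to extend such a
decision to a ball. Zooming algorithms for online learning \citep{cao2020,sinclair2023} adapt to
the size of the set of near-optimal state-action pairs. That set contains a pair for every state,
even where the decision is clear. The closest idea to ours is the multi-step bootstrap of
\citet{xu2021}. For regret minimization in tabular episodic MDPs, they use Monte Carlo returns
through the states whose optimal action is known, and bootstrap at the others. We use the same
device, in a discounted and continuous setting.

\textbf{Nonparametric active learning.}
For H\"older regression functions with $\alpha\le1$, \citet{minsker2012} and
\citet{locatelli2017} showed that active learning improves the excess risk from
$n^{-\alpha(1+\beta)/(2\alpha+d)}$ to $n^{-\alpha(1+\beta)/(2\alpha+d-\alpha\beta)}$.
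\citet{kpotufe2022} showed that this gain disappears when the best label may be tied on a set of
constant mass, and \citet{njike2023} treated vectors of prediction costs, which corresponds to
$\gamma=0$. From these last two papers we take the margin condition with a mass $\tau$ of ties,
and the lists of candidate labels that are passed from a cell to its children.

\section{Contributions}
\label{sec:contrib}

Our results are the following.
\begin{itemize}
\item We give an active algorithm that selects, at every state, an action within $\eta$ of the
best. If $L$ is the H\"older constant of $Q^*$, its number of calls is, up to a logarithm,
\[
\frac{KH^3}{\eta^2}\Big(\frac{LH}{\eta}\Big)^{d/\alpha}(\tau+\eta^\beta).
\]
It needs no regularity of the dynamics and does not know $\tau$ or $\beta$.
\item We prove a lower bound of the same form, with $(\eta/H)^\beta$ in place of $\eta^\beta$. It
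holds even for the easier task of finding an $H\eta$-optimal policy. For fixed $K$ and $\gamma$,
the two bounds have the same order, including the logarithm. When $\tau\ge\eta^\beta$, they also
agree in $K$ and $H$ up to logarithmic factors.
\item We prove that passive learners do not benefit from the factor $\tau+\eta^\beta$.
\end{itemize}

\section{Algorithm}
\label{sec:algo}

We first fix the notation and describe the algorithm, whose main quantities are gathered in
Table~\ref{tab:main}. The guarantees follow in Section~\ref{sec:results}.

\subsection{Setting}

The state space $\X=[0,1]^d$ carries the supremum norm $\|\cdot\|$ and the Lebesgue measure
$\vol$. The action set is $\A=\{1,\dots,K\}$ with $K\ge2$, the discount factor is
$\gamma\in[0,1)$, and $H=1/(1-\gamma)$. An MDP is a Borel kernel that assigns to each
$(x,a)\in\X\times\A$ the joint law of a reward $R\in[0,1]$ and a next state $X'\in\X$. The
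function $Q^*$ is the unique bounded measurable solution of
\[
Q^*(x,a)=\E\big[R+\gamma V^*(X')\mid x,a\big],\qquad V^*(x)=\max_a Q^*(x,a).
\]
It takes values in $[0,H]$. We write $\Delta(x,a)=V^*(x)-Q^*(x,a)$. The \emph{action gap}
$\Delta(x)$ is the second smallest of the $K$ numbers $\Delta(x,a)$, so it vanishes when two
actions are optimal.

A \emph{policy} is a measurable map $\pi:\X\to\A$, and $V^\pi$ is its expected discounted return.
We call $\pi$ \emph{$\eta$-greedy} if $\Delta(x,\pi(x))\le\eta$ for all $x$, and
\emph{$\varepsilon$-optimal} if $V^*(x)-V^\pi(x)\le\varepsilon$ for all $x$. Iterating the
Bellman equation along the trajectory $(X_t)$ of $\pi$ gives
\begin{equation}
\label{eq:loss}
V^*(x)-V^\pi(x)=\E_x\sum_{t\ge0}\gamma^t\Delta(X_t,\pi(X_t)).
\end{equation}
Hence an $\eta$-greedy policy is $H\eta$-optimal.

\subsection{Our model}

A \emph{call} to the simulator at a pair $(x,a)$ returns an independent draw of $(R,X')$. A
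learner makes calls at pairs of its choice, possibly at random, and then returns a policy. All
its decisions are jointly measurable in their arguments. It is \emph{passive} if it chooses all
its queries before seeing any answer.

For $h\in\{1,\frac12,\frac14,\dots\}$, we partition $\X$ into $h^{-d}$ dyadic cubes of side $h$,
called \emph{cells}. Boundary points are assigned so that these partitions are nested. The center
of a cell $I$ is denoted by $x_I$.

\begin{defi}[Candidate map]
A candidate map assigns a nonempty set $A(x)\subset\A$ to each state. It is $t$-correct if, for
every $x$, the set $A(x)$ contains all the optimal actions and only actions with
$\Delta(x,a)\le t$.
\end{defi}

\subsection{Overall description of our algorithm}

Given a target $\eta\in(0,1)$, let $J=\lceil\log_2(H/\eta)\rceil$ and $\eta_j=2^{J-j}\eta$. We
start from $A_0\equiv\A$, which is $\eta_0$-correct because $\eta_0\ge H$. Phase $j=1,\dots,J$
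turns $A_{j-1}$ into a map $A_j$ that is $\eta_j$-correct with high probability.

Phase $j$ works on the cells of side $h_j$, where $h_1\ge h_2\ge\cdots$. The map $A_{j-1}$ is
constant on each of them. A cell is \emph{open} if it has at least two candidates, and
\emph{settled} otherwise. An \emph{open pair} $(I,a)$ consists of an open cell and one of its
candidates. The phase has two parts.
\begin{itemize}
\item First, it computes an estimate $\widehat Q_j(I,a)$ for every open pair.
\item Second, it keeps in each open cell the actions
\begin{equation}
\label{eq:elim}
A_j(I)=\Big\{a\in A_{j-1}(I):\ \widehat Q_j(I,a)\ge
\max_{a'\in A_{j-1}(I)}\widehat Q_j(I,a')-\frac{\eta_j}{2}\Big\}.
\end{equation}
Settled cells keep their action.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
$\eta_j$, $\delta_j$ & accuracy and failure probability of phase $j$\\
$h_j$ & side of the cells in phase $j$\\
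$A_j$ & candidate map at the end of phase $j$\\
$M_j$ & number of open pairs in phase $j$\\
$n_j$ & minimal number of calls for each open pair\\
$\widehat T_j$, $\widehat Q_j$ & empirical Bellman operator and its fixed point\\
\hline
\end{tabular}
\caption{Quantities used by Algorithm~\ref{alg:main}.}
\label{tab:main}
\end{table}

\subsection{Analysis of our algorithm}

\textbf{How can an action be evaluated without estimating the value of every state?}
In a settled cell the optimal action is known, so we can follow it. An \emph{excursion} from an
open pair $(I,a)$ starts with a call at $(x_I,a)$. After each call, with answer $(R,X')$, we toss
an independent coin $\xi$ with $\PP(\xi=1)=\gamma$.
\begin{itemize}
\item If $\xi=0$, the excursion ends in a cemetery state $\dagger$.
\item If $\xi=1$ and $X'$ lies in an open cell, the excursion ends in that cell.
\item Otherwise, the next call is made at $X'$ with its unique candidate action.
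\end{itemize}
We record the undiscounted sum $G$ of the rewards and the end point $Y$.

\textbf{How many excursions are needed?}
An excursion may take one call or about $H$ calls, and using the same number of excursions for
every pair would waste a factor $H$. We therefore count calls. For each open pair, we run
excursions until one ends in $\dagger$ at a time when at least $n_j$ calls have been made for
that pair. If they are $(G_1,Y_1),\dots,(G_k,Y_k)$, we set, for a function $q$ on the open pairs,
\begin{equation}
\label{eq:operator}
(\widehat T_jq)(I,a)=\frac1k\sum_{i=1}^k\Big(G_i+\one\{Y_i\ne\dagger\}
\max_{a'\in A_{j-1}(Y_i)}q(Y_i,a')\Big).
\end{equation}
This operator is monotone. It is a contraction for the supremum norm, because $Y_k=\dagger$ for
every pair. We define $\widehat Q_j$ as its unique fixed point.

\textbf{Refinement criterion.}
Each excursion that ends in an open cell replaces a state by the center of its cell, and this may
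happen about $H$ times along a trajectory. The open cells are therefore split until $Q^*$ varies
on them by $O(\eta_j/H)$.

\begin{algorithm}[htbp]
\caption{Nonparametric active learning of a policy}
\label{alg:main}
\KwIn{$\eta$, $\delta$, $\gamma$, $\alpha$, $L$}
$A_0\equiv\A$\;
\For{$j=1,\dots,J$}{
  Split the region $\{x:|A_{j-1}(x)|\ge2\}$ into cells of side $h_j$\;
  \For{each open pair $(I,a)$}{
    Run excursions from $(I,a)$ until one ends in $\dagger$ after at least $n_j$ calls in total\;
  }
  Compute the fixed point $\widehat Q_j$ of \eqref{eq:operator}\;
  Define $A_j$ by \eqref{eq:elim} on the open cells, and $A_j=A_{j-1}$ elsewhere\;
}
\KwOut{the policy $\widehat\pi(x)=\min A_J(x)$}
\end{algorithm}

\subsection{Theoretical results}
\label{sec:results}

\subsubsection{Assumptions}

\begin{ass}[H\"older smoothness]
\label{ass:holder}
There are $\alpha\in(0,1]$ and $L\ge1$ such that
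$|Q^*(x,a)-Q^*(x',a)|\le L\|x-x'\|^\alpha$ for all $x,x'\in\X$ and $a\in\A$.
\end{ass}

The same inequality then holds for $V^*$. Nothing is assumed about the regularity of the rewards,
the transitions, or the values of other policies.

\begin{ass}[Margin condition with ties]
\label{ass:margin}
There are $\tau\in[0,1]$, $\beta\ge0$ and $C_\beta\ge1$ such that
$\vol\{x:\Delta(x)\le t\}\le\tau+C_\beta t^\beta$ for all $t>0$.
\end{ass}

For $\beta>0$, the parameter $\tau$ bounds the volume of the states with several optimal actions.
The assumption is empty if $\tau=1$ or $\beta=0$.

\subsubsection{Specific choice of confidence bounds}

Let $h_j$ be the largest dyadic side such that $Lh_j^\alpha\le\eta_j/(256H)$. If phase $j$ has
$M_j\ge1$ open pairs, we take
\begin{equation}
\label{eq:param}
\delta_j=2^{j-J-1}\delta,\qquad
n_j=\Big\lceil\frac{2^{17}H^3}{\eta_j^2}\log\frac{3M_j}{\delta_j}\Big\rceil .
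\end{equation}
A phase without open pairs does nothing. Lemma~\ref{lem:phase} shows that
$\widehat Q_j(I,a)\pm\eta_j/4$ are then confidence bounds for $Q^*(\cdot,a)$ on the whole cell $I$.

\subsubsection{Rate of convergence}

\begin{defi}[Sample complexity]
Fix $d,K,\gamma,\alpha,L,\tau,\beta,C_\beta$, and consider all the MDPs that satisfy
Assumptions~\ref{ass:holder} and~\ref{ass:margin}. We denote by $N_{\rm gr}(\eta,\delta)$ the least
$n$ such that some learner making at most $n$ calls returns an $\eta$-greedy policy with
probability at least $1-\delta$ on each of them. We define $N_{\rm opt}(\varepsilon,\delta)$ in
the same way for $\varepsilon$-optimal policies. The superscript ${\rm pas}$ restricts the
definition to passive learners.
\end{defi}

By \eqref{eq:loss}, $N_{\rm opt}(H\eta,\delta)\le N_{\rm gr}(\eta,\delta)$. We bound the larger
quantity from above and the smaller one from below. The bounds have the same form as in the
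tabular case, with the number of states replaced by one of
\[
S_0=\Big(\frac{LH}{\eta}\Big)^{d/\alpha},\qquad
S_+=(\tau+\eta^\beta)S_0,\qquad
S_-=\big(\tau+(\eta/H)^\beta\big)S_0 .
\]

\begin{theo}[Rate of convergence]
\label{theo:upper}
Suppose that Assumptions~\ref{ass:holder} and~\ref{ass:margin} hold with $\alpha\beta\le d$, and
let $\eta,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns
an $\eta$-greedy policy after at most
\begin{equation}
\label{eq:upper}
C\,\frac{KS_+H^3}{\eta^2}\log\frac{KS_+}{\delta}
\end{equation}
calls, where $C$ depends only on $d$, $\alpha$ and $C_\beta$. In particular, \eqref{eq:upper}
bounds $N_{\rm gr}(\eta,\delta)$. With $S_0$ in place of $S_+$, the same number of calls allows a
passive learner to estimate $Q^*$ uniformly within $\eta/4$, with probability at least $1-\delta$.
\end{theo}

The margin gives a second gain when the loss is averaged over an initial distribution $\mu$. The
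\emph{occupancy measure} of a policy is $(1-\gamma)\sum_t\gamma^t\PP_\mu(X_t\in\cdot)$.

\begin{cor}[Average loss]
\label{cor:fast}
In Theorem~\ref{theo:upper}, suppose also that $\tau=0$ and that the occupancy measure of every
optimal policy has a density bounded by $p_{\max}$. Then, on the same event,
\[
\int(V^*-V^{\widehat\pi})\,d\mu\le p_{\max}C_\beta H^2\eta^{1+\beta}.
\]
With the other parameters fixed, $n$ calls thus give an average loss
$O\big((\log n/n)^{\alpha(1+\beta)/(2\alpha+d-\alpha\beta)}\big)$ with probability at least $1-1/n$.
\end{cor}

This is the exponent of active classification recalled in Section~\ref{sec:related}.

\subsubsection{Lower bounds}

\begin{theo}[Lower bounds for active and passive learners]
\label{theo:lower}
Let $\beta\in[0,1]$, $C_\beta\ge33d$, $\gamma\ge1/2$, $L\ge6H$ and $\delta\le1/8$, and put
$\ell=\log(2H)$. There are $c,C_0>0$, depending only on $d$ and $\alpha$, such that if
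\begin{equation}
\label{eq:range}
\eta\le c/\ell\qquad\text{and}\qquad S_-\ge C_0(\ell^2H)^{d/\alpha},
\end{equation}
then
\begin{align*}
N_{\rm opt}(H\eta,\delta)&\ge\frac{c}{\ell^{3+2d/\alpha}}\,\frac{KS_-H^3}{\eta^2}\log\frac{S_-}{\delta},\\
N^{\rm pas}_{\rm opt}(H\eta,\delta)&\ge\frac{c}{\ell^{3+2d/\alpha}}\,\frac{KS_0H^3}{\eta^2}\log\frac{S_-}{\delta}.
\end{align*}
\end{theo}

Condition \eqref{eq:range} holds for all small $\eta$, except when $\tau=0$ and
$\alpha=\beta=d=1$. In that case its second part reads $L\ge C_0H\ell^2$. Within the range of
Theorem~\ref{theo:lower}, the two theorems have the following consequences.

If $K$, $\gamma$ and $L$ are fixed, then $S_-$ and $S_+$ have the same order. Uniformly in
$\tau$, $\varepsilon$ and $\delta$, we obtain
\[
N_{\rm opt}(\varepsilon,\delta)\asymp\frac{\tau+\varepsilon^\beta}{\varepsilon^{2+d/\alpha}}
\log\Big(\frac{\tau+\varepsilon^\beta}{\delta\,\varepsilon^{d/\alpha}}\Big),
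\]
whereas a passive learner needs at least a constant times $\varepsilon^{-2-d/\alpha}$ calls.

If $\tau\ge\eta^\beta$, then $S_+\le2S_-$ for every horizon. In particular, without a margin
condition and up to logarithmic factors, the minimax number of calls is
\[
\frac{KL^{d/\alpha}H^{3+d/\alpha}}{\eta^{2+d/\alpha}}\ \text{ for an $\eta$-greedy policy},
\qquad
\frac{KL^{d/\alpha}H^{5+2d/\alpha}}{\varepsilon^{2+d/\alpha}}\ \text{ for an $\varepsilon$-optimal policy}.
\]
The first expression is also the cost of estimating $Q^*$ uniformly within $\eta/2$, because
maximizing such an estimate gives an $\eta$-greedy policy.

\begin{rem}
For $\alpha=1$ and $\tau=0$, the restriction $\beta\le1$ only excludes degenerate classes.
Suppose that two different actions are strictly optimal at two states. Every segment joining
small neighborhoods of these states meets $\{\Delta=0\}$, so $\vol\{\Delta\le t\}$ is at least of
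order $t$. Thus $\beta>1$ forces one action to be optimal everywhere.
\end{rem}

\section{Conclusion and perspectives}
\label{sec:conclusion}

We have determined the number of simulator calls needed to learn a policy under H\"older and
margin conditions, as a function of the accuracy, the confidence and the volume of ties. For a
fixed discount factor, active sampling saves the factor $\tau+\varepsilon^\beta$, just as it does
when there are no dynamics.

Our description of the horizon is complete only when $\tau\ge\eta^\beta$ or $\beta=0$. In the
other cases $S_+/S_-$ can be as large as $H^\beta$, and we do not know which bound is sharp.
Moreover, the lower bound for $\varepsilon$-optimal policies concerns stationary policies and all
initial states, and it uses discontinuous dynamics. Smoother dynamics or an averaged criterion may
allow a smaller power of $H$. The case $\alpha>1$ is also left open.

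\appendix
\section{Missing proofs}
\label{sec:proofs}

Section~\ref{sec:proof-upper} proves Theorem~\ref{theo:upper} and Corollary~\ref{cor:fast}, and
Section~\ref{sec:proof-lower} proves Theorem~\ref{theo:lower}.

\subsection{Notations}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend
only on $d$ and $\alpha$, and in Section~\ref{sec:proof-upper} also on $C_\beta$. For
$0<\lambda\le1/(2H)$ and $v\in[0,H]$, let
\[
f_\pm(v)=v\pm\lambda(4H^2-v^2).
\]
Since $f_\pm'(v)=1\mp2\lambda v\in[0,2]$, both functions are nondecreasing and $2$-Lipschitz.
Moreover, $|f_\pm(v)-v|\le4\lambda H^2$.

\subsection{Proof of Theorem~\ref{theo:upper}}
\label{sec:proof-upper}

We show that $f_+(Q^*)$ is a supersolution of the empirical Bellman equation and that $f_-(Q^*)$
is a subsolution. These functions do not depend on the data, so two deviation bounds for each
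pair suffice. The quadratic term plays the role of the law of total variance in \citet{azar2013}.
See also \citet{zurek2026} for a bracketing approach to the tabular problem.

\begin{lem}[One call]
\label{lem:call}
Let $(R,X')$ be the answer to a call at $(x,a)$, let $\xi$ be the coin that follows it, and put
\[
W_\pm=\pm\big(R+\xi f_\pm(V^*(X'))-f_\pm(Q^*(x,a))\big).
\]
With $\zeta=\lambda/30$, we have $\E e^{\zeta W_\pm}\le e^{-\zeta\lambda H/2}$.
\end{lem}

\begin{proof}
Let $q=Q^*(x,a)$, $V=\xi V^*(X')$ and $Z=R+V-q$. The Bellman equation gives $\E Z=0$. Put
$\sigma^2=\E Z^2$. Expanding $f_\pm$, we get
\[
W_\pm=\pm Z+\lambda(q^2-V^2)-4\lambda H^2(1-\xi).
\]
We have $q^2+\sigma^2=\E(R+V)^2\le\E V^2+3H$ and $\E(1-\xi)=1/H$. Therefore
\[
\E W_\pm\le\lambda(3H-\sigma^2)-4\lambda H=-\lambda(H+\sigma^2).
\]
Next, $\lambda|q^2-V^2|\le|q-V|\le|Z|+1$, so that $|W_\pm|\le2|Z|+1+2H(1-\xi)$. As $|Z|\le2H$,
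this gives $|W_\pm|\le7H$ and
\[
\E W_\pm^2\le3(4\sigma^2+1+4H)\le15(H+\sigma^2).
\]
Since $|\zeta W_\pm|\le1$ and $e^y\le1+y+y^2$ on $[-1,1]$, we conclude that
\[
\E e^{\zeta W_\pm}\le\exp\big(-\zeta(\lambda-15\zeta)(H+\sigma^2)\big)\le e^{-\zeta\lambda H/2}.
\qedhere
\]
\end{proof}

\begin{lem}[Confidence bounds]
\label{lem:phase}
Suppose that $A_{j-1}(x)$ contains all the optimal actions at every state $x$. Conditionally on
the earlier phases, with probability at least $1-\delta_j$, phase $j$ makes at most $2n_jM_j$
calls and
\begin{equation}
\label{eq:conf}
|\widehat Q_j(I,a)-Q^*(x,a)|\le\eta_j/4\qquad\text{for all open pairs $(I,a)$ and all $x\in I$.}
\end{equation}
\end{lem}

\begin{proof}
Take $\lambda=\eta_j/(32H^2)$. This is at most $1/(2H)$, because $\eta_j<H$ for $j\ge1$. Fix an
open pair $(I,a)$ and a sign. Let $N\ge n_j$ be the number of calls made for this pair, and let
$W_1,\dots,W_N$ be the corresponding variables of Lemma~\ref{lem:call}. By that lemma, the process
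$\exp(\zeta\sum_{i\le t}W_i+t\zeta\lambda H/2)$, stopped at $N$, is a nonnegative
supermartingale. Optional stopping, Markov's inequality and \eqref{eq:param} give
\[
\PP\Big(\sum_{i\le N}W_i>-\frac{N\lambda H}{4}\Big)\le e^{-n_j\zeta\lambda H/4}
=e^{-n_j\lambda^2H/120}\le\frac{\delta_j}{3M_j}.
\]
Also, $\PP(N>2n_j)\le\gamma^{n_j}\le e^{-n_j/H}\le\delta_j/(3M_j)$. With probability at least
$1-\delta_j$, none of these events occurs, for any pair and either sign. We now assume this.

Every call of an excursion other than the first is made in a settled cell. Its action is
therefore optimal, so that $Q^*(x,a)=V^*(x)$ for that call. The sum of the $W_i$ over an excursion
$(G,Y)$ thus telescopes to
\[
\pm\big(G+\one\{Y\ne\dagger\}f_\pm(V^*(X'))-f_\pm(Q^*(x_I,a))\big),
\]
where $X'$ is the last state observed. When $Y\neq\dagger$, replacing $X'$ by $x_Y$ changes this
expression by at most $2Lh_j^\alpha\le\lambda H/4$. There are $k\le N$ excursions, so
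\begin{equation}
\label{eq:bracket}
\pm\sum_{i=1}^k\big(G_i+\one\{Y_i\ne\dagger\}f_\pm(V^*(x_{Y_i}))-f_\pm(Q^*(x_I,a))\big)\le0 .
\end{equation}

Let $q_\pm(I,a)=f_\pm(Q^*(x_I,a))$. The function $f_\pm$ is nondecreasing and $A_{j-1}(Y)$
contains an optimal action at $x_Y$. Hence $\max_{a'\in A_{j-1}(Y)}q_\pm(Y,a')=f_\pm(V^*(x_Y))$,
and \eqref{eq:bracket} says that
\[
\widehat T_jq_+\le q_+\qquad\text{and}\qquad\widehat T_jq_-\ge q_- .
\]
Iterating the monotone contraction $\widehat T_j$ gives $q_-\le\widehat Q_j\le q_+$. Thus
$|\widehat Q_j(I,a)-Q^*(x_I,a)|\le4\lambda H^2=\eta_j/8$. Moving from $x_I$ to $x\in I$ adds at
most $Lh_j^\alpha\le\eta_j/8$.
\end{proof}

\begin{lem}[Correctness of the candidate maps]
\label{lem:correct}
With probability at least $1-\delta$, for every $j\le J$, the map $A_j$ is $\eta_j$-correct and
phase $j$ makes at most $2n_jM_j$ calls.
\end{lem}

\begin{proof}
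Suppose that $A_{j-1}$ is $\eta_{j-1}$-correct and that \eqref{eq:conf} holds. In a settled cell
the only candidate is optimal, so there is nothing to prove. Let $x$ belong to an open cell $I$.
By \eqref{eq:conf}, the maximum in \eqref{eq:elim} is within $\eta_j/4$ of $V^*(x)$. An action
that is optimal at $x$ has $\widehat Q_j(I,a)\ge V^*(x)-\eta_j/4$, and is therefore kept.
Conversely, an action that is kept satisfies
\[
Q^*(x,a)\ge\widehat Q_j(I,a)-\frac{\eta_j}{4}
\ge V^*(x)-\frac{\eta_j}{4}-\frac{\eta_j}{2}-\frac{\eta_j}{4}.
\]
Hence $A_j$ is $\eta_j$-correct. The lemma follows by induction from Lemma~\ref{lem:phase}, since
$\sum_j\delta_j\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:upper}]
We work on the event of Lemma~\ref{lem:correct}. The output is $\eta$-greedy because $\eta_J=\eta$.
A state in an open cell of phase $j$ has two actions within $\eta_{j-1}=2\eta_j$ of the best. By
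Assumption~\ref{ass:margin}, the open cells thus have total volume at most
$\tau+C_\beta(2\eta_j)^\beta$. Write $i=J-j$, so that $\eta_j=2^i\eta$. Since
$h_j^{-1}\le2(256LH/\eta_j)^{1/\alpha}$ and $\beta\le d/\alpha$,
\[
M_j\le Kh_j^{-d}\big(\tau+C_\beta(2\eta_j)^\beta\big)
\le CKS_0\,2^{-id/\alpha}(\tau+2^{i\beta}\eta^\beta)\le CKS_+ .
\]
As $KS_+\ge2$, the total number of calls is at most
\[
\sum_j2n_jM_j\le\frac{CKS_+H^3}{\eta^2}\sum_{i\ge0}4^{-i}\Big(i+\log\frac{KS_+}{\delta}\Big),
\]
which gives \eqref{eq:upper}. Interrupting the algorithm at this budget bounds $N_{\rm gr}$.

For the passive statement, run a single phase with the parameters of phase $J$ and with all
actions as candidates. Every cell is then open and every excursion consists of one call. The
queries depend only on the coins, which can be tossed in advance. There are at most $CKS_0$ open
pairs, and Lemma~\ref{lem:phase} gives the claim.
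\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Let $F=\{x:\Delta(x,\widehat\pi(x))>0\}$. Since $\widehat\pi$ is $\eta$-greedy,
$F\subset\{\Delta\le\eta\}$. Let $\pi'$ equal $\widehat\pi$ outside $F$ and the smallest optimal
action on $F$. Then $\pi'$ is optimal, and the two policies produce the same trajectory up to the
hitting time $T$ of $F$. By \eqref{eq:loss},
\[
\int(V^*-V^{\widehat\pi})\,d\mu\le H\eta\,\E_\mu\gamma^{T}
\le H\eta\sum_{t\ge0}\gamma^t\,\PP^{\pi'}_\mu(X_t\in F)\le H^2\eta\,p_{\max}\vol(F).
\]
Finally, $\vol(F)\le C_\beta\eta^\beta$. For the last statement, take $\delta=1/n$ and let $\eta$
be a large enough multiple of $(\log n/n)^{\alpha/(2\alpha+d-\alpha\beta)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{sec:proof-lower}

As in \citet{azar2013}, we perturb a transition of probability $1/H$. This can raise a value by
about $\eta$, while taking about $H^3/\eta^2$ calls to detect. If only the perturbed state gained
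value, smoothness would force it to occupy a cube of side $(\eta/L)^{1/\alpha}$. We connect the
states of a block so that each one reaches any other in $O(\log H)$ steps. The whole block then
gains almost the same value, and its states can be packed at distance about
$(\eta/(LH))^{1/\alpha}$.

\subsubsection{Relation with a testing problem}

Consider $B$ blocks of $P$ arms each. Block $b$ has a parameter $\vartheta_b$, which is $0$ with
probability $1/2$ and is otherwise uniform among its arms. These parameters are independent.
Pulling arm $i$ of block $b$ returns an independent observation, of law $\nu_1$ if $\vartheta_b=i$
and of law $\nu_0$ otherwise. The two laws have the same finite support, and
${\rm KL}(\nu_0,\nu_1)\le\kappa$. The factor $\log B$ below is the familiar price of recovering
$B$ noisy bits at once \citep{feige1994}.

\begin{lem}[Detection in all blocks]
\label{lem:test}
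Let $B\ge256$ and $\delta\le1/8$. Suppose that a strategy makes a bounded random number $T$ of
pulls and finds the set $\{b:\vartheta_b=0\}$ with probability at least $1-\delta$. Then
\[
\E T\ge\frac{BP}{32\kappa}\log\frac{B}{64\delta}.
\]
\end{lem}

\begin{proof}
Let $\Lambda_{b,i}$ be the product of the ratios $\nu_1/\nu_0$ over the observations of arm
$(b,i)$, and let $T_{b,i}$ be their number. The likelihood factorizes over the blocks. Given the
observations and the internal randomness of the strategy, the $\vartheta_b$ are therefore
independent, and the posterior probability $p_b$ of $\{\vartheta_b=0\}$ satisfies
$(1-p_b)/p_b=P^{-1}\sum_i\Lambda_{b,i}$. Jensen's inequality and Wald's identity give
\[
\E\Big[p_b\log\frac{p_b}{1-p_b}\Big]
=\E\Big[\one\{\vartheta_b=0\}\log\frac{p_b}{1-p_b}\Big]
\le\frac1P\sum_i\E\big[-\one\{\vartheta_b=0\}\log\Lambda_{b,i}\big]
\le\frac\kappa P\sum_i\E T_{b,i}.
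\]
Let $\phi(p)=p\log\frac{p}{1-p}+1-2p$. This function is nonnegative on $(0,1)$ and increasing on
$[1/2,1)$. Since $\E p_b=1/2$, we obtain
\begin{equation}
\label{eq:info}
\sum_b\E\phi(p_b)\le\kappa\,\E T/P .
\end{equation}

Put $q_b=\min(p_b,1-p_b)$. The conditional probability of success is at most
$\prod_b(1-q_b)\le e^{-\sum_bq_b}$, so $\E[1-e^{-\sum_bq_b}]\le\delta$. By Markov's inequality,
with probability at least $3/4$ we have $\sum_bq_b\le-\log(1-4\delta)\le8\delta$. Let
$u=64\delta/B\le1/32$. On that event, at most $B/8$ blocks have $q_b>u$. Hence
$\sum_b\PP(q_b>u)\le3B/8$. Taking expectations in
$p_b\le u+\one\{q_b>u\}+\one\{p_b\ge1-u\}$, we get
\[
\sum_b\PP(p_b\ge1-u)\ge B\Big(\frac12-\frac1{32}-\frac38\Big)\ge\frac B{16}.
\]
Finally, $\phi(1-u)\ge(1-u)\log(1/u)-1\ge\frac12\log(1/u)$. The left side of \eqref{eq:info} is
thus at least $(B/32)\log(1/u)$.
\end{proof}

\subsubsection{Lower bounds for policies}

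\paragraph{1. Choice of the parameters.}
Let $m=2^{\lceil\alpha^{-1}\log_2H\rceil}$ and $D=d\log_2m$, so that $m^d=2^D$ and
$H^{1/\alpha}\le m\le2H^{1/\alpha}$. Define
\[
g=\frac{16\eta}{H},\qquad
\rho=2(D+2)\gamma^{-2D}g,\qquad
\theta=\frac{4\rho}{\gamma},\qquad
r=\Big(\frac{28D\rho}{L}\Big)^{1/\alpha}.
\]
We have $1\le D\le C\ell$, and $\gamma^H\ge1/4$ because $H\ge2$. Hence $\gamma^{-2D}\le C$ and
\[
6g\le\rho\le C\ell\eta/H,\qquad mr\le C(\ell^2\eta/L)^{1/\alpha}.
\]
If $c$ is small enough in \eqref{eq:range}, then $\rho H\le1/12$, and so $\theta\le1/3$.

Let $\Sigma\subset[0,\frac12]^d$ be any closed cube of side
$s=\frac12\max(\tau,(\eta/H)^\beta)^{1/d}$. It contains $2B$ \emph{large cubes} of radius $2mr$
with disjoint interiors, where $B=\big\lfloor\frac12\lfloor s/(4mr)\rfloor^d\big\rfloor$. Since
$(s/(mr))^d\ge cS_-(\ell^2H)^{-d/\alpha}$, a large enough $C_0$ in \eqref{eq:range} ensures that
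\begin{equation}
\label{eq:B}
B\ge256\qquad\text{and}\qquad B\ge cS_-(\ell^2H)^{-d/\alpha}.
\end{equation}

\paragraph{2. Construction of a family of finite MDPs.}
There are three absorbing states $\circ$, $\oplus$ and $\ominus$. Each block $b\le B$ has an
entrance $e_b$, a decision state $z_b$, and nodes $(b,i)$ for $i\in\mathbb Z/2^D\mathbb Z$. Its
parameter $\vartheta_b$ is either $0$ or a pair $(i,a)$. In the second case, we call the block
and the pair \emph{marked}.

Put $g_1=0$, $g_2=g$, and $g_a=2g$ for $a\ge3$. Action $a$ earns $\frac34-g_a$ at $\oplus$,
$\frac14-g_a$ at $\ominus$, and $\frac12-g_a$ elsewhere, except that action $2$ earns
$\frac12-2\eta$ at $z_b$. The transitions are as follows.
\begin{itemize}
\item From $e_b$, every action leads to $(b,0)$.
\item From $z_b$, action $2$ leads to $(b,0)$ and the other actions lead to $\circ$.
\item From $(b,i)$, action $a$ leads to $(b,2i+\one\{a=2\})$ with probability $\gamma$. It leads
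to $\oplus$ and to $\ominus$ with probability $(1-\gamma)/2$ each. If $\vartheta_b=(i,a)$, these
two probabilities are multiplied by $1+\theta$ and $1-\theta$ respectively.
\end{itemize}

Write the optimal action values and values of this finite MDP as $H/2+q(y,a)$ and $H/2+v(y)$.
Then $v(\circ)=0$ and $v(\oplus)=-v(\ominus)=H/4$. At the absorbing states and at the entrances,
\begin{equation}
\label{eq:background}
q(y,a)=v(y)-g_a,
\end{equation}
with $v(e_b)=\gamma v(b,0)$. At the nodes, the Bellman equation reads
\begin{equation}
\label{eq:node}
q((b,i),a)=-g_a+\rho\one\{\vartheta_b=(i,a)\}+\gamma^2v\big(b,2i+\one\{a=2\}\big).
\end{equation}

In an unmarked block, $v=0$ on the nodes. Consider a marked block, where \eqref{eq:node} gives
$0\le v\le\rho H$ on the nodes. Any node leads to any other in exactly $D$ moves with actions $1$
and $2$, by spelling the binary digits of the target. Hence $v(b,i)\ge-Dg+\gamma^{2D}v(b,i')$ for
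all $i,i'$, and
\[
|v(b,i)-v(b,i')|\le(1-\gamma^{2D})\rho H+Dg\le3D\rho .
\]
Moving to the marked node and then playing the marked action shows that
\[
\min_iv(b,i)\ge\gamma^{2D}\rho-(D+2)g+\gamma^{2D+2}\min_iv(b,i).
\]
Since $\gamma^{2D}\rho=2(D+2)g$ and $1-\gamma^{2D+2}\le(2D+2)/H$, we get
$\min_iv(b,i)\ge gH/2=8\eta$.

At the decision state, $q(z_b,2)=-2\eta+\gamma v(b,0)$ and $\max_{a\ne2}q(z_b,a)=0$. Therefore
\begin{equation}
\label{eq:decision}
q(z_b,2)-\max_{a\ne2}q(z_b,a)\quad
\begin{cases}=-2\eta&\text{if }\vartheta_b=0,\\ \ge2\eta&\text{otherwise.}\end{cases}
\end{equation}
The preceding bounds also give, for every block, node and action,
\begin{equation}
\label{eq:amplitudes}
\begin{gathered}
|q(e_b,a)-q(\circ,a)|\le\rho H,\qquad|q(z_b,a)-q(\circ,a)|\le2\rho H,\\
|q((b,i),a)-q(e_b,a)|\le\rho+3D\rho+(1-\gamma)\rho H\le5D\rho .
\end{gathered}
\end{equation}

\paragraph{3. Extension to the cube.}
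The \emph{tent} of a cube with center $x_0$ and radius $r_0$ is $(1-\|x-x_0\|/r_0)_+$. We attach
to each $x\in\X$ a probability vector $(w_y(x))_y$ on the finite states. Each block receives two
of the large cubes.
\begin{itemize}
\item In the first large cube of block $b$, the weight of $z_b$ is the tent, and the remaining
weight is on $\circ$. We call it the \emph{decision cube}.
\item Let $x_0$ be the center of the second one. Where $mr\le\|x-x_0\|\le2mr$, the weight of $e_b$
is $2-\|x-x_0\|/(mr)$, and the remaining weight is on $\circ$. The inner cube of radius $mr$ is
tiled by $m^d$ \emph{small cubes} of radius $r$, one for each node. In a small cube, the weight of
its node is the tent, and the remaining weight is on $e_b$.
\item In the cubes of radius $\frac18$ centered at $(\frac58,\dots,\frac58)$ and
$(\frac78,\dots,\frac78)$, the tent is the weight of $\oplus$ and of $\ominus$ respectively, and
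the remaining weight is on $\circ$.
\item Everywhere else, $w_\circ=1$.
\end{itemize}
For each finite state $y$, fix a point $x(y)$ with $w_y(x(y))=1$. A call at $(x,a)$ draws $y$ from
$w(x)$ and plays $(y,a)$ in the finite MDP. It returns the reward minus the penalty
$\frac1{16}\dist(x,\Sigma)\one\{a\ne1\}$, together with the point $x(y')$, where $y'$ is the next
finite state. All rewards lie in $[0,1]$. We claim that
\begin{equation}
\label{eq:Qstar}
Q^*(x,a)=\frac H2+\sum_yw_y(x)q(y,a)-\frac1{16}\dist(x,\Sigma)\one\{a\ne1\}.
\end{equation}
Indeed, the penalty vanishes on $\Sigma$, and action $1$ is optimal at the absorbing states. At
$x(y)$, the maximum over $a$ of the right side is therefore $H/2+v(y)$. It follows that the right
side solves the Bellman equation.

\paragraph{4. Proof of the smoothness condition.}
By \eqref{eq:Qstar}, $Q^*(\cdot,a)$ is the constant $H/2+q(\circ,a)$ plus three continuous
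functions. The first collects the penalty and the tents of $\oplus$ and $\ominus$. It is
$3H$-Lipschitz, hence $\alpha$-H\"older on $\X$ with constant $3H\le L/2$.

The second is supported on the large cubes. It equals $q(z_b,a)-q(\circ,a)$ times the tent on a
decision cube, and $q(e_b,a)-q(\circ,a)$ times $\min(1,2-\|x-x_0\|/(mr))$ on the other large cube
of the block. The third equals $q((b,i),a)-q(e_b,a)$ times the tent on each small cube, and
vanishes elsewhere.

A function that is bounded by $A$ and $(A/r_0)$-Lipschitz is $\alpha$-H\"older with constant
$2A/r_0^\alpha$. By \eqref{eq:amplitudes} and $m^\alpha\ge H$, the last two functions together
have H\"older constant at most
\[
\frac{4\rho H}{(mr)^\alpha}+\frac{10D\rho}{r^\alpha}\le\frac{14D\rho}{r^\alpha}=\frac L2 .
\]
Thus Assumption~\ref{ass:holder} holds for every value of $\vartheta=(\vartheta_b)_b$.

\paragraph{5. Proof of the margin condition.}
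Outside $\Sigma$, \eqref{eq:background} and \eqref{eq:Qstar} give $\Delta(x)=g+\dist(x,\Sigma)/16$.
Hence
\[
\vol\{x\notin\Sigma:\Delta(x)\le t\}\le\min(1,32dt)\le32d\,t^\beta .
\]
In $\Sigma$, we have $\Delta(x)=g$ outside the small cubes and the decision cubes. Fix one of
these cubes, let $w$ be its tent, and let $t\le g/2$.

An action $a\ge3$ that is not marked in this cube satisfies $Q^*(x,a)\le Q^*(x,1)-2g$. If
$\Delta(x)\le t$, the two best actions thus belong to the set formed by $1$, $2$ and the marked
action, if there is one. This leaves at most three pairs of actions. For each pair, the difference
of the two values is an affine function of $w\in[0,1]$. By \eqref{eq:background}, its absolute
value at $w=0$ is at least $g$. If it enters $[-t,t]$, its slope is therefore at least $g/2$ in
absolute value, and it stays in $[-t,t]$ on an interval of length at most $4t/g$. Under the uniform
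law on the cube, $w$ has density $d(1-w)^{d-1}\le d$. We conclude that
\[
\vol\{x\in\Sigma:\Delta(x)\le t\}\le s^d\min\Big(1,\frac{12dt}{g}\Big),
\]
and this bound is trivial for $t>g/2$. The right side is at most
$\tau+(\eta/H)^\beta(12dt/g)^\beta\le\tau+d\,t^\beta$. Assumption~\ref{ass:margin} therefore holds
for every $\vartheta$ as soon as $C_\beta\ge33d$.

\paragraph{6. From a policy to the marked blocks.}
Let $\mathcal M_\vartheta$ be the MDP just constructed. Consider a learner that makes at most $n$
calls and returns an $H\eta$-optimal policy $\pi$ with probability at least $1-\delta$ on every
MDP of the class.

Independently of everything else, draw for each $b$ a point $U_b$ uniformly within distance $r_1$
of $x(z_b)$, where $0<r_1<mr$ and $2Lr_1^\alpha<\eta$. Define $\mathcal M'_\vartheta$ by changing
the MDP only at these points: at $U_b$, every action $a$ returns to $U_b$ and earns
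$Q^*(U_b,a)-\gamma V^*(U_b)$. On a decision cube we have $|Q^*-H/2|\le3\rho H\le1/4$, so these
rewards lie in $[0,1]$. The function \eqref{eq:Qstar} still solves the Bellman equation. Hence
$\mathcal M'_\vartheta$ has the same $Q^*$ and belongs to the class. In this MDP,
\[
V^*(U_b)-V^\pi(U_b)=H\Delta(U_b,\pi(U_b)).
\]

The runs of the learner on $\mathcal M_\vartheta$ and on $\mathcal M'_\vartheta$ can be coupled to
agree until some $U_b$ is queried. This event has probability zero, because the run on
$\mathcal M_\vartheta$ is independent of the $U_b$ and makes finitely many calls. The policy
returned on $\mathcal M_\vartheta$ therefore satisfies $\Delta(U_b,\pi(U_b))\le\eta$ for all $b$,
with probability at least $1-\delta$. On this event, \eqref{eq:decision} and the choice of $r_1$
show that
\[
\vartheta_b=0\iff\pi(U_b)\ne2\qquad\text{for all }b .
\]

\paragraph{7. Application of Lemma~\ref{lem:test}.}
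Regard the $P=Km^d\ge KH^{d/\alpha}$ node-action pairs of a block as its arms. The observation
tells whether the process moves to the next node, to $\oplus$ or to $\ominus$. Thus
\[
{\rm KL}(\nu_0,\nu_1)=-\frac{1-\gamma}{2}\log(1-\theta^2)\le\frac{\theta^2}{H}
\le\frac{C\ell^2\eta^2}{H^3}.
\]
A call to $\mathcal M_\vartheta$ can be simulated with at most one pull, and with none if it is
made outside the interior of $\Sigma$. By Step 6, the learner then solves the testing problem.
Lemma~\ref{lem:test} and \eqref{eq:B} show that its number $T$ of pulls satisfies
\[
\E T\ge\frac{c}{\ell^{2+2d/\alpha}}\,\frac{KS_-H^3}{\eta^2}\log\frac{B}{64\delta}.
\]
By \eqref{eq:B} again,
$\log(S_-/\delta)\le\log\frac{B}{64\delta}+C\ell\le C\ell\log\frac{B}{64\delta}$. Since $T\le n$,
the first bound of Theorem~\ref{theo:lower} follows.

If the learner is passive, the law of its queries does not depend on the MDP. The cube
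$[0,\frac12]^d$ contains $\lfloor1/(2s)\rfloor^d\ge(4s)^{-d}$ cubes of side $s$ with disjoint
interiors. Take for $\Sigma$ the one whose interior receives the fewest queries in expectation.
Then $\E T\le(4s)^dn\le2^dnS_-/S_0$, which gives the second bound. \qed

\end{document}
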